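# Optimal sample sizes for multiclass, high-dimensional classification with contaminated training data

Claude

*Autonomous unpublished manuscript*

**Abstract** We find, up to constant factors, the number of training observations needed to keep all misclassification rates below a given level when a small fraction $\varepsilon$ of the observations may be outliers. The level and the number of classes are fixed. The populations are arbitrary apart from bounds $\lambda$, $\sigma^2$ and $\tau$ on $\|\Sigma_i\|$, $\operatorname{tr}(\Sigma_i^2)$ and $\operatorname{tr}(\Sigma_i)$. Their means are at squared distance at least $\Delta$, which exceeds a large multiple of $\lambda$. When the outliers are independent of the genuine observations, the optimal order is $1+\sigma^2/\Delta^2$, as for clean data. A polynomial-time distance-based classifier attains it, with a failure probability exponentially small in the sample size. When the outliers may depend on the genuine observations, the optimal order changes to $1+\sigma^2/\Delta^2+\sqrt\varepsilon\,\tau/\Delta$ once $\varepsilon$ exceeds a multiple of $\Delta^2/\sigma^2$. For fixed $\varepsilon$, classification is then as expensive as estimation of the means. The lower bound uses a contamination that preserves every distance in the training sample. We also find the optimal order for normal populations with identity covariance, where the same cost appears at a larger value of $\varepsilon$.

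**Keywords** Adaptive contamination · Cross-data matrix · Distance-based classifier · HDLSS · Minimax lower bound · Sample size determination

## 1 Introduction

In high-dimension, low-sample-size (HDLSS) problems, an individual can often be classified accurately long before the class means can be estimated. Hall et al. (2005) described the geometry behind this fact. Chan and Hall (2009a) introduced scale adjustments for distance-based classifiers, and Hall and Pham (2010) proved optimality properties of the adjusted centroid rule. Aoshima and Yata (2014) treated several classes and gave sample sizes that control the misclassification rates. These results take every training observation to be genuine. We ask how large the sample must be when some observations are not.

Let $\pi_1,\dots,\pi_k$ be distributions on $\mathbb R^p$ with unknown means $\mu_i$ and unknown covariance matrices $\Sigma_i$. Put $\Delta_{ij}=\|\mu_i-\mu_j\|^2$. Our only distributional assumption is

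**(A)** $\|\Sigma_i\|\le\lambda$, $\operatorname{tr}(\Sigma_i^2)\le\sigma^2$ and $\operatorname{tr}(\Sigma_i)\le\tau$ for $i=1,\dots,k$.

We take $0<\lambda\le\sigma$ and $\sigma^2\le\lambda\tau$, which loses no generality. From each class, $n$ independent *genuine* observations are drawn. A new individual $x_0$ is independent of the training data, and $e(i)$ is the probability of misclassifying it when $x_0\sim\pi_i$.

The rule of Aoshima and Yata (2014) minimizes $Y_i=\|x_0-\bar x_i\|^2-\operatorname{tr}(S_i)/n$, where $\bar x_i$ and $S_i$ are the sample mean and covariance matrix. For $x_0\sim\pi_i$ and $n\ge2$, the formulas in their Sect. 6.1 give

$$E\frac{Y_j-Y_i}{2}=\frac{\Delta_{ij}}2,\qquad \operatorname{Var}\frac{Y_j-Y_i}{2}\le\frac{3\sigma^2}{n}+2\lambda\Delta_{ij}.\tag{1}$$

Thus, if all $\Delta_{ij}\ge\Delta\gg\lambda$, a sample size of order $1+\sigma^2/\Delta^2$ suffices. Estimating the means with squared error $\Delta$ takes order $\tau/\Delta$, which can be far larger.

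We consider two kinds of contamination.

**(C-i)** *Independent outliers.* Each class has a list of at most $\varepsilon n$ arbitrary vectors, and the lists are independent of the genuine sample. In each class, at most $\varepsilon n$ observations are replaced by vectors from its list. The positions may be chosen after seeing the sample.

**(C-ii)** *Dependent outliers.* In each class, at most $\varepsilon n$ observations are replaced by arbitrary vectors, which may depend on the whole genuine sample.

Both may depend on the populations, but not on $x_0$. A gross recording error is of the first kind. A specimen mixed with other specimens, a record imputed from other records, or a deliberate alteration is of the second kind.

Fix $k$ and a level $\alpha\le1/4$. For $n$ above a constant and $\varepsilon$ below a constant, we prove that the smallest separation $\Delta$ at which $\max_i e(i)\le\alpha$ can be guaranteed under (A) has order

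$$\lambda+\frac{\sigma}{\sqrt n}\quad\text{under (C-i)},\qquad\qquad \lambda+\frac{\sigma}{\sqrt n}+\sqrt\varepsilon\,\min\Big(\sigma,\frac{\tau}{n}\Big)\quad\text{under (C-ii)}.$$

The bounds are non-asymptotic and match without logarithmic gaps. The lower bounds apply to all classifiers.

Chan and Hall (2009b) and Hall et al. (2009) proposed classifiers for heavy-tailed coordinates. Minsker et al. (2021) studied a corruption of the covariance matrix, and Nakayama (2026) analyzed the hard-margin support vector machine with a fixed number of outliers. Optimal robust mean estimators have squared error of order $\tau/n+\varepsilon\lambda$ (Lugosi and Mendelson 2021). That bound guarantees accurate classification only when $n$ has order $\tau/\Delta$.

The closest work is that of Canonne et al. (2023). Building on Narayanan (2022), they separated independent ("oblivious") from dependent ("adaptive") contamination for *testing* a normal mean with identity covariance. They consider a bounded distance between the means, and their cost of adaptivity is $p\varepsilon^2/\Delta^2$. That cost never exceeds the clean classification sample size $p/\Delta^2$, so it does not give the term found here. Blanc et al. (2022) and Blanc and Valiant (2024) showed that subsampling neutralizes adaptivity, at a cost polynomial in the sample size and in the logarithm of the domain size. To our knowledge, the optimal HDLSS sample size for classification was not known under either (C-i) or (C-ii).

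Section 2 constructs the classifier. Section 3 gives the lower bound and the optimal sample sizes. Section 4 treats normal populations, and Sect. 5 gives an example. All proofs are in Sect. 6.

## 2 A filtered distance-based classifier

Let $m=\lfloor n/2\rfloor$, and fix $\beta\in(0,1/16]$.

### 2.1 The filter

A *contrast* is a vector whose entries sum to zero. For weights $s_i\in[0,1]$, put $\|u\|_s^2=\sum_i u_i^2/s_i$, where $u_i=0$ is required if $s_i=0$, and $0/0=0$. For a $2m\times2m$ matrix $M$, let

$$\rho(M;s,t)=\max\{u^TMv:\ u,v\text{ contrasts},\ \|u\|_s\le1,\ \|v\|_t\le1\}.$$

This is the largest singular value of a weighted, doubly centered version of $M$. It cannot increase when the weights decrease.

**[Filter]**

(Step 1) Set all $s_i=t_j=1$, and set the remaining budget to $\beta m$.

(Step 2) If the remaining budget or $\rho(M;s,t)$ is zero, return $(s,t)$. Otherwise find a maximizing pair $(u,v)$.

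(Step 3) Subtract $hu_i^2/s_i$ from each $s_i$, $hv_j^2/t_j$ from each $t_j$, and $h$ from the budget. Here $h$ is the largest number that keeps all of these nonnegative. Go to Step 2.

Each side loses total weight at most $\beta m$. Every pass through Step 3 sets a weight or the budget to zero, so there are $O(m)$ passes.

### 2.2 Two-class classification

Let $A_1,A_2$ index the first $m$ observations of the two classes, and let $B_1,B_2$ index the next $m$. Put $A=A_1\cup A_2$ and $B=B_1\cup B_2$. Write $a_i$ $(i\in A)$ and $b_j$ $(j\in B)$ for the observed, possibly contaminated, vectors.

Apply the filter to the cross-data matrix $(a_i^Tb_j)$, obtaining $(s^{(1)},t)$. Apply it also to $(a_i^Ta_{i'})$, obtaining $(s^{(2)},s^{(3)})$. Let $s$ be the entrywise minimum of $s^{(1)},s^{(2)},s^{(3)}$. Let $\bar a_l$ be the $s$-weighted mean over $A_l$, and $\bar b_l$ the $t$-weighted mean over $B_l$. Assign $x_0$ to $\pi_1$ if

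$$W(x_0)=(\bar a_1-\bar a_2)^T\Big(x_0-\frac{\bar b_1+\bar b_2}{2}\Big)>0,\tag{2}$$

and to $\pi_2$ otherwise. Only contrasts occur, so the rule can be computed from interpoint distances. It needs no knowledge of $\lambda,\sigma,\tau,\Delta_{12}$ or $\varepsilon$.

**Theorem 1** *There are positive constants $c,C,\varepsilon_0$, depending only on $\beta$, with the following property. Assume (A) with $k=2$, and let $n\ge C$ and $\varepsilon\le\varepsilon_0$. Let the sample be subject both to (C-i) with fraction $\varepsilon_0$ and to (C-ii) with fraction $\varepsilon$. If*

$$\Delta_{12}\ge C\Big(\lambda+\frac{\sigma}{\sqrt n}+\frac{\sqrt\varepsilon\,\tau}{n}\Big),\tag{3}$$

*then, with probability at least $1-4e^{-cn}$, both misclassification rates of (2), conditional on the training data, are at most $2\beta$.*

*Remark 1* Cross-data matrices were introduced by Yata and Aoshima (2010). Spectral filtering is due to Diakonikolas et al. (2019), and Acharya et al. (2022) applied it to corrupted rows and columns of an adjacency matrix. Under (3), the vector $\bar a_1-\bar a_2$ may be almost orthogonal to $\mu_1-\mu_2$, so the usual guarantee on estimation error is of no use. We instead control the action of the outliers on the other half of the sample. For independent outliers, we show that this control extends to new individuals.

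### 2.3 Multiclass classification

Given $\alpha\in(0,1/4]$, take $\beta=\alpha/(4k)$ and apply (2) to every pair of classes. Assign $x_0$ to the class that wins all of its comparisons, or to $\pi_1$ if there is none.

**Corollary 1** *Suppose that every pair of classes satisfies the conditions of Theorem 1. With probability at least $1-2k^2e^{-cn}$, all $k$ conditional misclassification rates are at most $\alpha/2$.*

*Remark 2* Suppose that all $\Delta_{ij}\ge\Delta$, where $\Delta$ exceeds a large multiple of $\lambda$. For confidence $1-\alpha'$, it suffices to take $n$ of order

$$1+\sigma^2/\Delta^2+\sqrt\varepsilon\,\tau/\Delta+\log(1/\alpha').$$

The confidence term is additive, although no moment above the second is assumed.

## 3 Sample size determination under second moments

Let $\mathcal P(\Delta)$ be the set of all $k$-tuples of populations, in any dimension, that satisfy (A) and $\min_{i\ne j}\Delta_{ij}\ge\Delta$. In what follows, classifiers may be randomized and may use the values of $\lambda,\sigma,\tau,\Delta,\varepsilon$.

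### 3.1 Contamination that preserves all distances

**Theorem 2** *There is an absolute constant $c>0$ with the following property. Let $k=2$, $1/n\le\varepsilon\le1$, $\tau\ge20\sigma\sqrt n$ and*

$$0<\Delta\le c\sqrt\varepsilon\,\min(\sigma,\tau/n).$$

*Then there are a random member of $\mathcal P(\Delta)$, in dimension $2\lceil\tau^2/\sigma^2\rceil$, and two contaminations of type (C-ii) such that:*

*(a) neither contamination changes any inner product between training observations;*

*(b) for every classifier, the average of $e(1)$ under the first contamination and the average of $e(2)$ under the second have sum at least $0.9$.*

*Remark 3* A scale adjustment uses distances within the sample to predict distances to a new individual. The contamination in Theorem 2 keeps the former and changes the latter. Every outlier diagnostic based on distances therefore takes exactly its clean value, as does the cross-validation error of every distance-based rule. Since the construction is rotation invariant, the contaminated and genuine samples also have the same distribution after averaging over the populations.

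### 3.2 The optimal sample size

Let $\Delta_{\rm ind}(n,\varepsilon)$ be the infimum of those $\Delta$ for which some classifier has $\max_i e(i)\le\alpha$ for every member of $\mathcal P(\Delta)$ and every contamination (C-i). Define $\Delta_{\rm dep}(n,\varepsilon)$ in the same way with (C-ii). The symbol $\asymp$ denotes equality up to positive factors that depend only on $k$ and $\alpha$.

**Theorem 3** *For $k\ge2$ and $\alpha\in(0,1/4]$, there are $n_0$ and $\varepsilon_0>0$, depending only on $k$ and $\alpha$, such that for all $n\ge n_0$ and $0\le\varepsilon\le\varepsilon_0$,*

$$\Delta_{\rm ind}(n,\varepsilon)\asymp\lambda+\frac\sigma{\sqrt n},\qquad \Delta_{\rm dep}(n,\varepsilon)\asymp\lambda+\frac\sigma{\sqrt n}+\sqrt\varepsilon\,\min\Big(\sigma,\frac\tau n\Big).$$

*Both orders are attained by polynomial-time distance-based classifiers.*

For given $\Delta$, let $N_{\rm ind}$ and $N_{\rm dep}$ be the least $n\ge n_0$ at which the respective guarantee is possible.

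**Corollary 2** *There are $c,C>0$, depending only on $k$ and $\alpha$, such that for $\Delta\ge C\lambda$ and $\varepsilon\le\varepsilon_0$ we have $N_{\rm ind}\asymp1+\sigma^2/\Delta^2$ and*

$$N_{\rm dep}\asymp\begin{cases}1+\sigma^2/\Delta^2&\text{if }\varepsilon\le c\Delta^2/\sigma^2,\\[2pt] 1+\sigma^2/\Delta^2+\sqrt\varepsilon\,\tau/\Delta&\text{if }\varepsilon\ge C\Delta^2/\sigma^2.\end{cases}$$

*Remark 4* The change occurs when a sample of the clean size $\sigma^2/\Delta^2$ contains a constant number of dependent outliers. Our results concern orders only. The constants from the proofs, including $\varepsilon_0$, are too conservative for numerical planning.

## 4 Normal populations

The populations in Theorem 2 are discrete. The extra cost nevertheless persists in the most regular model. Fix $p$, and define $\Delta^{N}_{\rm ind}$ and $\Delta^{N}_{\rm dep}$ as before, but with the populations restricted to $\pi_i=N_p(\mu_i,I_p)$.

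**Theorem 4** *For $k\ge2$ and $\alpha\in(0,1/4]$, there are $n_0$ and $\varepsilon_0>0$, depending only on $k$ and $\alpha$, such that for all $p\ge1$, $n\ge n_0$ and $0\le\varepsilon\le\varepsilon_0$,*

$$\Delta^N_{\rm ind}\asymp1+\sqrt{\frac pn},\qquad \Delta^N_{\rm dep}\asymp1+\sqrt{\frac pn}+\min\left\{\varepsilon\sqrt{\frac{p}{\log(e+n\varepsilon^2)}},\ \frac{\sqrt\varepsilon\,p}{n}\right\}.$$

*Both orders are attained in polynomial time.*

*Remark 5* Normality postpones the term $\sqrt\varepsilon\,\tau/n$ to larger $\varepsilon$, but does not reduce it. The logarithm arises because the noise in $x_0$ smooths the effect of the outliers. It is the logarithm found by Kotekal and Gao (2024) for scalar mean-shift contamination. The scalar steps of our proof follow their Fourier approach and that of Cai and Jin (2010).

## 5 Example

Take $\lambda=1$ and $\sigma^2=\tau=p$, the values for $I_p$. Let $\Delta=p^a$ with $0<a<1/2$, let $\varepsilon=\varepsilon_0p^{-b}$ with $b\ge0$, and let $p\to\infty$. The optimal sample sizes have the following orders.

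| Populations | Outliers | Order $p^{1-2a}$ | Order $p^{1-2a}+p^{1-a-b/2}$ |
|---|---|---|---|
| (A), or $N_p(\mu_i,I_p)$ | independent | all $b\ge0$ | |
| (A) | dependent | $b>1-2a$ | $b<1-2a$ |
| $N_p(\mu_i,I_p)$ | dependent | $b>1/2-a$ | $b<1/2-a$ |

For $\Delta=p^{0.4}$ and a small fixed fraction of outliers, order $p^{0.2}$ observations suffice if the outliers are independent. If they are dependent, every classifier needs order $p^{0.6}$, even for normal data.

## 6 Proofs

We write $x\lesssim y$ if $x$ is at most an absolute constant times $y$.

### 6.1 Preliminary lemmas

**Lemma 1** *Let $I$ and $J$ be sets of rows and columns of $M$ whose complements have fewer than $\beta m/16$ elements in total. If $\rho(M;1_I,1_J)\le\theta$, then the output of the filter satisfies $\rho(M;s,t)\le2\theta$.*

*Proof* Suppose not. By monotonicity, $\rho>2\theta$ at every pass, so the whole budget is spent. At a given pass, put

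$$x^2=\sum_{i\notin I}u_i^2/s_i,\qquad y^2=\sum_{j\notin J}v_j^2/t_j.$$

Write $s(I)=\sum_{i\in I}s_i$, and note that $s(I)\ge m\ge s(I^c)$. Let $\tilde u$ be the $\|\cdot\|_s$-orthogonal projection of $u$ onto the contrasts supported on $I$. Thus $\tilde u_i=u_i+s_i\sum_{l\notin I}u_l/s(I)$ for $i\in I$. Then $\|\tilde u\|_s\le1$ and

$$\|u-\tilde u\|_s^2=x^2+\Big(\sum_{l\notin I}u_l\Big)^2\Big/s(I)\le2x^2.$$

Define $\tilde v$ similarly. We obtain

$$\rho=\tilde u^TM\tilde v+(u-\tilde u)^TMv+\tilde u^TM(v-\tilde v)\le\theta+\sqrt2\,\rho(x+y).$$

Hence $x^2+y^2\ge1/16$. Summing over the passes, the indices outside $I$ and $J$ lose weight at least $\beta m/16$. This exceeds their initial weight, a contradiction. □

For the rest of Sects. 6.1 and 6.2, let $k=2$, $\delta=\mu_1-\mu_2$, $\Delta=\|\delta\|^2$ and $\Sigma=\Sigma_1+\Sigma_2$. By translation invariance, take $\mu_1=-\mu_2=\delta/2$. Let $\xi_i$ be the $i$th genuine observation minus its mean. Put

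$$\gamma=c_1\beta^4,\qquad \Lambda=\frac{\Delta+\tau/m}{\gamma^2},\qquad \mathcal K(I)=\Big\{\sum_{i\in I}u_i\xi_i:\ |u_i|\le\frac1m\Big\},$$

where $c_1$ is a sufficiently small absolute constant. Call $G\subset A\cup B$ *regular* if, for all $\eta\in\mathcal K(A\cap G)$ and $\zeta\in\mathcal K(B\cap G)$,

$$\|\Sigma^{1/2}\eta\|\le\gamma^2\Delta,\quad|\eta^T\zeta|\le\gamma^2\Delta,\quad\frac1m\sum_{i\in G}(\xi_i^T\delta)^2\le\gamma^4\Delta^2,\quad\|\eta\|^2+\|\zeta\|^2\le\Lambda.\tag{4}$$

Subsets of regular sets are regular.

**Lemma 2** *Suppose that $\Delta\ge C(\lambda+\sigma/\sqrt n)$, with $C=C(\beta)$ large.*

*(a) The set $A\cup B$ is regular with probability at least $1-\gamma$.*

*(b) With probability at least $1-2e^{-\gamma^2m/4}$, some set $D$ with $|D|\le\gamma m$ has a regular complement.*

*Proof* Let $|I|\le2m$, let $K\subset\mathbb R^p$ be fixed, bounded and symmetric, and let the $\epsilon_i$ be independent random signs. Symmetrization and contraction (Ledoux and Talagrand 1991, Lemma 6.3 and Theorem 4.12) give

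$$E\sup_{w\in K}\frac1m\sum_{i\in I}|\xi_i^Tw|\lesssim\sup_{w\in K}\|\Sigma^{1/2}w\|+\frac1mE\sup_{w\in K}w^T\sum_{i\in I}\epsilon_i\xi_i.\tag{5}$$

The supremum on the left equals the supremum of $\eta^Tw$ over $\eta\in\mathcal K(I)$ and $w\in K$. Put $r=\lambda+\sigma/\sqrt m$, and recall that $\operatorname{tr}(\Sigma_l\Sigma_{l'})\le\sigma^2$. Taking $K$ to be the image of the unit ball under $\Sigma^{1/2}$, we get

$$E\sup_{\eta\in\mathcal K(I)}\|\Sigma^{1/2}\eta\|\lesssim r.$$

Next let $J$ be disjoint from $I$, with $|J|\le2m$, and apply (5) conditionally with $K=\mathcal K(J)$. The last term has expectation $m^{-2}\sum_{j\in J}E|\xi_j^T\sum_{i\in I}\epsilon_i\xi_i|\lesssim\sigma/\sqrt m$. Therefore

$$E\sup\{|\eta^T\zeta|:\eta\in\mathcal K(I),\ \zeta\in\mathcal K(J)\}\lesssim r.$$

The off-diagonal part of $\|\sum_{i\in I}u_i\xi_i\|^2$ is four times the average, over all $J\subset I$, of $(\sum_{i\in J}u_i\xi_i)^T(\sum_{i\in I\setminus J}u_i\xi_i)$. It follows that $E\sup_{\eta\in\mathcal K(I)}\|\eta\|^2\lesssim\tau/m+r$. Also, $E(\xi_i^T\delta)^2\le\lambda\Delta$. Markov's inequality now gives (a).

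For a product measure with $N$ factors, the probability of being at Hamming distance at least $x$ from a set $\Omega$ is at most $e^{-x^2/N}/P(\Omega)$ (Talagrand 1995, Proposition 2.1.1). Apply this to the event in (a), with $N=4m$ and $x=\gamma m$. The indices at which the sample agrees with a point of that event form a regular set. This proves (b). □

**Lemma 3** *Suppose that $O\subset A\cup B$ contains all replaced indices, that $|O|\le2\gamma m$, and that its complement $G$ is regular. Then the weights of Sect. 2.2 satisfy, for all contrasts $u,v$,*

$$\Big|\Big(\sum u_ia_i\Big)^T\Big(\sum v_jb_j\Big)\Big|\le2m\Delta\,\|u\|_s\|v\|_t,\tag{6}$$

$$\Big\|\sum u_ia_i\Big\|^2\le\frac{10m\Lambda}{\gamma}\|u\|_s^2.\tag{7}$$

*Proof* We use Grothendieck's factorization theorem (Pisier 2012, Sect. 2), as Le et al. (2017) do for random graphs. If $|u^TMv|\le Z$ whenever $\|u\|_\infty,\|v\|_\infty\le1$, then there are probability vectors $P,Q$ with

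$$|u^TMv|\le2Z\Big(\sum P_iu_i^2\Big)^{1/2}\Big(\sum Q_jv_j^2\Big)^{1/2}\quad\text{for all }u,v.$$

Delete the rows and columns whose probability exceeds $1/(\gamma m)$. There are at most $\gamma m$ of each, and the remaining matrix has operator norm at most $2Z/(\gamma m)$.

For $(\xi_i^T\xi_j)_{i\in A\cap G,\,j\in B\cap G}$, we may take $Z=m^2\gamma^2\Delta$. On $G$, each observation is $\pm\delta/2+\xi_i$. For Euclidean unit vectors supported on the remaining rows and columns, the left side of (6) is therefore at most

$$m\Delta/2+\sqrt2\,m\gamma^2\Delta+2m\gamma\Delta\le m\Delta.$$

For $(\xi_i^T\xi_{i'})_{i,i'\in A\cap G}$, take $Z=m^2\Lambda$, and remove each deleted index from both sides. For unit vectors on the remaining indices, $\|\sum u_ia_i\|^2\le m\Delta+4m\Lambda/\gamma\le5m\Lambda/\gamma$.

In each case, at most $8\gamma m<\beta m/16$ rows and columns are excluded, counting those in $O$. Lemma 1 and the monotonicity of $\rho$ give (6) and (7). □

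We record some consequences in the setting of Lemma 3. Put $w=\bar a_1-\bar a_2$ and $z=(\bar b_1+\bar b_2)/2$. A superscript $G$ means that the weighted means are taken over $G$ only. Each of $A_1,A_2,B_1,B_2$ retains weight at least $m-3\beta m-2\gamma m\ge m/2$ on $G$. Hence

$$w^G-\delta\in2\mathcal K(A\cap G),\qquad z^G\in\mathcal K(B\cap G).$$

The vectors $w$ and $w^G$ are given by contrasts with $\|u\|_s^2\lesssim1/m$. For $Q\subset O\cap A_l$, direct calculation shows that

$$\sum_{i\in Q}\frac{s_i}{s(A_l)}(a_i-\bar a_l^G)\ \text{ is given by a contrast with }\ \|u\|_s^2\lesssim\frac{|Q|}{m^2}.\tag{8}$$

For $Q=O\cap A_l$, this vector is $\bar a_l-\bar a_l^G$. The same statements hold on $B$ with the weights $t$.

Finally, let $E_0$ denote expectation over $x_0$ alone. By (4), every $\eta\in2\mathcal K(A\cap G)$ satisfies

$$E_0|\eta^T(x_0-z^G)|\lesssim\gamma^2\Delta,\qquad\frac1m\sum_{j\in B\cap G}|\eta^T(b_j-z^G)|\lesssim\gamma^2\Delta.\tag{9}$$

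### 6.2 Proofs of Theorem 1 and Corollary 1

Take $\varepsilon_0=\gamma^6$. Choose $C$ so large that Lemma 2 applies, $\gamma m\ge3$ and $\sqrt\varepsilon\,\tau/m\le\gamma^3\Delta$. Work on the event in Lemma 2(b), and let $O$ consist of $D$ and the replaced indices. Then $|O|\le2\gamma m$, so Lemma 3 applies.

Let $O_2$ be the set of indices in $A$ that hold dependent outliers, and let $O_1=(O\cap A)\setminus O_2$. Splitting the sums in (8) accordingly, write $w-w^G=h_1+h_2$. The contrasts for $h_1$ and $h_2$ have squared norms $\lesssim\gamma/m$ and $\lesssim\varepsilon/m$, respectively. We have

$$W(x_0)=(w^G)^T(x_0-z^G)-w^T(z-z^G)+h_2^T(x_0-z^G)+h_1^T(x_0-z^G).\tag{10}$$

Below, the upper sign refers to $x_0\sim\pi_1$ and the lower sign to $x_0\sim\pi_2$.

*The first three terms.* By (4), (9) and $\delta^T\Sigma_l\delta\le\lambda\Delta$,

$$E_0\big|(w^G)^T(x_0-z^G)\mp\Delta/2\big|\lesssim\gamma^2\Delta.$$

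By (6) and (8), $|w^T(z-z^G)|\lesssim\sqrt\gamma\,\Delta$. By (7), $\|h_2\|^2\lesssim\varepsilon\Lambda/\gamma$, and so

$$E_0|h_2^T(x_0-z^G)|\le\|h_2\|(\sqrt\Delta+\sqrt\lambda+\sqrt\Lambda)\lesssim\sqrt{\varepsilon/\gamma}\,\Lambda\lesssim\sqrt\gamma\,\Delta.$$

*The fourth term on the sample.* Write $h_1=g-\eta_1$, where $g$ is obtained from $h_1$ by replacing each $\bar a_l^G$ in (8) by $\mu_l$. Then $\eta_1\in2\mathcal K(A\cap G)$, so (9) applies to $\eta_1$.

Let $f_j=h_1^Tb_j$, and let $\bar f$ be its $t$-weighted mean over $B\cap G$. Applying (6) with $v_j=t_j(f_j-\bar f)$ on $B\cap G$ and $v_j=0$ elsewhere gives

$$\sum_{j\in B\cap G}t_j(f_j-\bar f)^2\lesssim\gamma m\Delta^2.$$

The number $h_1^Tz^G$ is an average of the $f_j$ with weights at most $t_j/m$. It therefore differs from $\bar f$ by $\lesssim\sqrt\gamma\,\Delta$. Together with (9), this yields

$$\frac1m\sum_{j\in B\cap G}t_j|g^T(b_j-z^G)|\lesssim\sqrt\gamma\,\Delta.$$

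Let $H=\{x:|g^T(x-z^G)|>\Delta/8\}$. Since $\sum_j(1-t_j)\le\beta m$ and $|O|\le2\gamma m$, the fraction of the $m$ *genuine* observations of $B_l$ that lie in $H$ is at most $\beta+O(\sqrt\gamma)$.

*The fourth term for a new individual.* For $D'\subset A$ with $|D'|\le\gamma m$, let $V(D')$ be the span of $\delta$, the two lists in (C-i), and the genuine observations indexed by $D'$. Then $g\in V(D\cap A)$.

Condition on the lists and on the genuine observations in $A$. Each $V(D')$ is now fixed, and the genuine observations in $B$ keep their distribution. Half-spaces with normal vector in $V(D')$ form a class of VC dimension at most $3\gamma m$.

For a class of VC dimension $d$, the largest difference between empirical and true probabilities has expectation $\lesssim\sqrt{d/m}$ (Vershynin 2018, Theorem 8.3.23). By the bounded differences inequality, it exceeds its expectation by $\gamma^{1/4}$ with probability at most $e^{-2\sqrt\gamma\,m}$. There are at most $(2e/\gamma)^{\gamma m}\le e^{\sqrt\gamma\,m}$ sets $D'$, and $H$ is a union of two such half-spaces. Hence, outside an event of probability at most $2e^{-\sqrt\gamma\,m}$,

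$$\pi_l(H)\le\beta+O(\gamma^{1/4}),\qquad l=1,2.$$

*Conclusion.* We have written (10) as $W(x_0)=\pm\Delta/2+g^T(x_0-z^G)+R$, where $E_0|R|\lesssim\sqrt\gamma\,\Delta$. An error requires $x_0\in H$ or $|R|\ge\Delta/4$. Its conditional probability is at most $\beta+O(\gamma^{1/4})$, which is at most $2\beta$ when $c_1$ is small. The two exceptional events have total probability at most $4e^{-\gamma^2m/4}$. This proves Theorem 1.

Corollary 1 follows from a union bound over the pairs of classes and over the $k-1$ comparisons involving the true class. □

### 6.3 Proof of Theorem 2

Put $q=\varepsilon/100$, $a=\Delta/q$, $T=\tau/2$ and $M=\lceil\tau^2/\sigma^2\rceil\ge400n$.

*The populations.* Take disjoint vertex sets $V_1,V_2$ of size $M$. Join each pair within the same set independently with probability $q$, and let $\mathsf A$ be the adjacency matrix. Define

$$\Gamma=TI+a\mathsf A+\frac Tn\mathbf 1\mathbf 1^T,\qquad R=a\big(\mathsf A-q1_{V_1}1_{V_1}^T-q1_{V_2}1_{V_2}^T\big).$$

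Consider a symmetric $M\times M$ matrix whose entries on and above the diagonal are independent, centered, bounded by one and of variance at most $q$. Its expected norm is $\lesssim\sqrt{Mq}+\sqrt{\log M}$ (Bandeira and van Handel 2016, Corollary 3.12 and Remark 3.13). The deterministic diagonal of $R$ adds only $aq$, so

$$E\|R\|\lesssim a\sqrt{M\varepsilon}+a\sqrt{\log M}.$$

The first term is $\lesssim c\tau$, because $\Delta\le c\sqrt\varepsilon\,\sigma$. If $\log M\le n$, the second is at most $100c\tau/\sqrt{n\varepsilon}\le100c\tau$. Otherwise $\log M\le M/\log M\le M\varepsilon$, and the second term is at most the first.

Let $\mathcal E$ be the event that $\|R\|\le T/4$ and $\mathbf 1^T\mathsf A\mathbf 1\ge M^2q$. The number of edges is binomial with mean $M(M-1)q\ge1500$. For small $c$, the inequalities of Markov and Chebyshev give $P(\mathcal E)\ge0.98$. On $\mathcal E$,

$$\Gamma\succeq\frac{3T}4I+\frac Tn\mathbf 1\mathbf 1^T.\tag{11}$$

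Choose vectors $y_v\in\mathbb R^{2M}$ with Gram matrix $\Gamma$, and let $\pi_l$ be uniform on $\{y_v:v\in V_l\}$.

The nonzero eigenvalues of $\Sigma_l$ are those of the doubly centered $V_l$-block of $(TI+R)/M$. There are at most $M$ of them, and each is at most $\tau/M\le\sigma^2/\tau\le\lambda$. Thus (A) holds. Also,

$$\|\mu_1-\mu_2\|^2=\frac{2T}M+\frac{a\,\mathbf 1^T\mathsf A\mathbf 1}{M^2}\ge\Delta.$$

Off $\mathcal E$, use two point masses at squared distance $\Delta$ and no contamination.

*The first contamination.* Let $S_l\subset V_l$ be the set of sampled vertices, and let $F=V_1\setminus S_1$. Mark each vertex of $S_2$ independently with probability $q$, and call the marked set $H$. With probability at least $0.99$, at most $\varepsilon n$ observations lie at marked vertices. If this fails, change nothing. Otherwise consider the following matrix on $V_1\cup S_2$:

$$\Gamma'=\Gamma+a(1_F1_H^T+1_H1_F^T).$$

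For a vector $u$ on this index set,

$$|1_F^Tu|\le|\mathbf 1^Tu|+\sqrt{2n}\,\|u\|,\qquad|1_H^Tu|\le\sqrt{\varepsilon n}\,\|u\|.$$

For small $c$ we have $an\sqrt\varepsilon\le100c\tau\le T/8$. Therefore

$$2a|1_F^Tu|\,|1_H^Tu|\le\frac T4\|u\|\Big(\frac{|\mathbf 1^Tu|}{\sqrt n}+\sqrt2\,\|u\|\Big)\le\frac T2\|u\|^2+\frac T{8n}(\mathbf 1^Tu)^2.$$

By (11), $\Gamma'$ is positive semidefinite, so it is the Gram matrix of vectors $y'_v\in\mathbb R^{2M}$. It agrees with $\Gamma$ on the unmarked vertices. After an orthogonal transformation, we may thus assume that $y'_v=y_v$ for $v\notin H$.

Replace every observation at a marked vertex $v$ by $y'_v$. Since $\Gamma'=\Gamma$ on $S_1\cup S_2$, assertion (a) holds. The second contamination is defined by exchanging the classes.

*Indistinguishability.* Apply one independent Haar orthogonal matrix to the populations and to all inserted vectors. The joint law of the observed sample and $x_0$ is then determined by the law of their Gram matrix.

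Under the first contamination, let $x_0\sim\pi_1$. Its vertex lies in $F$ with probability at least $1-n/M\ge0.99$. In that case the construction prescribes the squared norm $T+T/n$ for $x_0$. It prescribes the inner product $T/n+a\chi_v$ with an observation at $v$, where $\chi_v$ is an edge indicator for $v\in S_1$ and a mark for $v\in S_2$.

Given the sampled vertices and the vertex of $x_0$, and without conditioning on $\mathcal E$ or on the number of marks, the $\chi_v$ are independent Bernoulli$(q)$ variables. They are also independent of the graph on $S_1\cup S_2$. So, outside an event of probability $0.04$, the Gram matrix equals the sampled part of $\Gamma$ bordered by such independent variables.

The same description holds under the second contamination with $x_0\sim\pi_2$. The two laws of the data are thus within $0.08$ in total variation, which proves (b). □

### 6.4 Proofs of Theorem 3 and Corollary 2

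Write $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. This quantity is subadditive over products, and $d_H$ bounds the total variation distance. For lower bounds it suffices to take $k=2$, since further classes can be fixed far away. The next bound is of a known type (cf. Hall and Pham 2010).

**Lemma 4** *For $\pi_i=N_p(\mu_i,I_p)$ without contamination, no classifier guarantees $\max_ie(i)\le1/4$ at a separation $\Delta<\max\{1/4,\sqrt{p/n}/2\}$.*

*Proof* Let $\mu_1=-\mu_2$ have independent, uniformly distributed entries $\pm\sqrt r$, where $4pr=\Delta$. In one coordinate, the posterior mean of the sign is $Z=\tanh(\sqrt r\,S)$, where $S\sim N(\pm2n\sqrt r,2n)$. Since $\tanh^2x\le\min(1,x^2)$, we have $EZ^2\le\min(1,4nr)$.

Given the training data, this coordinate of $x_0$ has density $f(x)\{1\pm Z\tanh(\sqrt r\,x)\}$ under the two classes. Here $f$ is the equal mixture of $N(\pm\sqrt r,1)$, and $\int f(x)\tanh^2(\sqrt r\,x)\,dx\le2r$.

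Using $(\sqrt{1+x}-\sqrt{1-x})^2\le2x^2$ and summing over coordinates, we get $d_H^2\le\min(\Delta,n\Delta^2/p)<1/4$. The two average error probabilities therefore have sum greater than $1/2$. □

*Lower bounds.* Apply Lemma 4 after rescaling, first with $p=1$ and variance $\lambda$, and then with $p=\lceil\sigma^2/\lambda^2\rceil$ and covariance $\sigma I_p/(2\sqrt p)$. Both choices satisfy (A). Hence

$$\Delta_{\rm dep}\ge\Delta_{\rm ind}\ge\tfrac14\max(\lambda,\sigma/\sqrt n).$$

If $\varepsilon<1/n$ or $\tau<20\sigma\sqrt n$, then $\sqrt\varepsilon\min(\sigma,\tau/n)\le20\sigma/\sqrt n$, and nothing more is needed. Otherwise, apply Theorem 2.

*Upper bounds.* Take $n_0$ large enough for Theorem 1 and such that $2k^2e^{-cn_0}\le\alpha/2$. Corollary 1 gives the bound for $\Delta_{\rm ind}$. It also bounds $\Delta_{\rm dep}$ by a multiple of $\lambda+\sigma/\sqrt n+\sqrt\varepsilon\,\tau/n$.

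For the other branch of the minimum we subsample, as in Blanc et al. (2022). Select $\ell=\min\{n,\lfloor\alpha/(2k\varepsilon)\rfloor\}$ observations at random from each class, and apply the rule of Aoshima and Yata. For small $\varepsilon_0$ we have $\ell\ge2$ and $1/\ell\le1/n+4k\varepsilon/\alpha$.

With probability at least $1-k\ell\varepsilon\ge1-\alpha/2$, no selected observation has been replaced. By (1) and Chebyshev's inequality for the genuine subsample,

$$e(i)\le\frac\alpha2+4k\Big(\frac{3\sigma^2}{\ell\Delta^2}+\frac{2\lambda}\Delta\Big).$$

This is at most $\alpha$ when $\Delta$ exceeds a large multiple of $\lambda+\sigma/\sqrt n+\sqrt\varepsilon\,\sigma$. Theorem 3 follows.

For Corollary 2, solve these bounds for $n$. If $\varepsilon\le c\Delta^2/\sigma^2$, the term $\sqrt\varepsilon\,\sigma$ is a small multiple of $\Delta$ and imposes no restriction. If $\varepsilon\ge C\Delta^2/\sigma^2$, it is a large multiple of $\Delta$, so $\sqrt\varepsilon\,\tau/n$ must be at most of order $\Delta$. □

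### 6.5 Proof of the upper bounds in Theorem 4

Put $L=\log(e+n\varepsilon^2)$. Corollary 1, with $\lambda=1$ and $\sigma^2=\tau=p$, gives the bound under (C-i) and the branch $\sqrt\varepsilon\,p/n$ under (C-ii). It remains to treat one pair of classes under (C-ii), with error at most $4\beta=\alpha/k$, when

$$\Delta=\Delta_{12}\ge C\big(1+\sqrt{p/n}+\varepsilon\sqrt{p/L}\big).\tag{12}$$

We use the notation of Sect. 6.1. Work on the event in Lemma 2(a), and let $O$ be the set of replaced indices, so that $|O|\le6\varepsilon m$.

Put $\hat\Delta=w^T(\bar b_1-\bar b_2)$. By (6) and (8), replacing both factors by their versions on $G$ changes $\hat\Delta$ by $O(\sqrt\gamma\,\Delta)$. By (4), it follows that $\Delta/2\le\hat\Delta\le2\Delta$.

Let $C_0$ be the constant in (3). If $\hat\Delta\ge4C_0p/n$, use the rule (2). On our event this happens only if $\Delta\ge2C_0p/n$, and then (3) holds, provided that $C\ge2C_0$. This case contributes at most $2\beta+4e^{-cn}$ to the error.

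Otherwise $\Delta\le8C_0p/n$, and we proceed as follows. Pair each $i\in A_1$ with a distinct $i'\in A_2$ in a fixed way, and keep the pairs with $s_i,s_{i'}\ge1/2$. At most $6\beta m$ pairs are discarded, so at least $m/2$ kept pairs lie in $G$. Let $\mathsf D$ have the rows $d_i^T=(a_i-a_{i'})^T$ for the kept pairs, and put $\kappa=\|\mathsf D\|$. By (7),

$$\kappa^2\le40m\Lambda/\gamma\le C_1p,$$

where $C_1$ depends only on $\beta$.

Add an independent $N(0,\kappa^2I-\mathsf D\mathsf D^T)$ vector to $\mathsf D(x_0-z)$, and call the resulting entries $R_i$. Given the training data, they are independent $N(\nu_i,\kappa^2)$ variables, where $\nu_i=d_i^T(\pm\delta/2-z)$. Summing over the kept pairs in $G$,

$$\frac1m\sum|\nu_i\mp\Delta/2|\lesssim\sqrt\gamma\,\Delta.\tag{13}$$

Indeed, (4) gives this bound with $z^G$ in place of $z$. The remainder $m^{-1}\sum|d_i^T(z-z^G)|$ is bounded by (6) and (8), using a contrast with entries $u_i=-u_{i'}\in\{-1/m,1/m\}$.

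Set $K=7500/\beta$, $x=200\varepsilon+K/\sqrt n$ and $\omega=x/\hat\Delta$. By the choice of $n_0$ and $\varepsilon_0$, we may assume $x\le1$. Classify by the sign of $\sum_i\sin(\omega R_i)$. This statistic has conditional variance at most $m$ and conditional mean $e^{-\omega^2\kappa^2/2}\sum_i\sin(\omega\nu_i)$.

We have $x/2\le\omega\Delta\le2$, so $\sin(\omega\Delta/2)\ge\omega\Delta/4$. By (13),

$$\pm\sum_i\sin(\omega\nu_i)\ge\Big(\frac18-O(\sqrt\gamma)\Big)m\omega\Delta-6\varepsilon m\ge\frac{mx}{50}.$$

By (12), $\omega^2\kappa^2\le4C_1(200\sqrt L+K)^2/C^2\le L/2$ for large $C$. Also,

$$mx^2\ge(n\varepsilon^2+K^2)/3\ge Ke^{L/2}/3.$$

Chebyshev's inequality bounds the conditional error by $2500e^{L/2}/(mx^2)\le\beta$. The total error is at most $\gamma+3\beta+4e^{-cn}\le4\beta$ for $n\ge n_0$. □

### 6.6 Proof of the lower bounds in Theorem 4

Let $\phi$ be the standard normal density, and let $\Pi^-$ denote the reflection of a law $\Pi$ about zero.

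**Lemma 5** *There are absolute constants $c_2,c_3\in(0,1)$ with the following property. For $q\in(0,1/2]$, $h\in(0,1]$ and $b=c_2qh$, there is a law $\Pi$ on $\mathbb R$ with*

$$\Pi(\{b\})\ge1-q,\qquad\int x^2\,d\Pi\lesssim b^2/q,\qquad d_H^2(\Pi*\phi,\Pi^-*\phi)\lesssim b^2e^{-c_3/h^2}.$$

*Proof* Fix an even Schwartz function $\psi$ whose Fourier transform takes values in $[0,1]$ and equals one on $[-1,1]$. Put

$$\psi_h(x)=h^{-1}\psi(x/h)e^{-x^2},\qquad\nu(x)=\psi_h(x-b)-\psi_h(x+b).$$

We have $\int|\psi_h'|\lesssim1/h$ and $\int x^2|\psi_h'|\lesssim h$. Hence $\int|\nu|\le q$ for small $c_2$, and $\int x^2|\nu|\lesssim bh$. Let $\Pi$ be the normalized sum of the unit mass at $b$ and the measure with density $\max(-\nu,0)$. The first two assertions follow.

Since $\nu$ is odd, the function $f=(\Pi-\Pi^-)*\phi$ satisfies

$$|f(x)|\le2b\sup_{|y-x|\le b}|F(y)|,\qquad F=\phi'-\psi_h*\phi'.$$

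We have $\hat\psi_h(\omega)=E\hat\psi(h(\omega+Z))$ with $Z\sim N(0,2)$. Thus $0\le\hat\psi_h\le1$, and $1-\hat\psi_h(\omega)\le2e^{-1/(16h^2)}$ for $|\omega|\le1/(2h)$. Fourier inversion gives $|F|\lesssim e^{-1/(16h^2)}$.

On the other hand, $|\phi'(y)|\lesssim e^{-0.45y^2}$ and $u^2+0.45(y-u)^2\ge0.31y^2$. Hence $|F(y)|\lesssim e^{-0.31y^2}$, and $|f(x)|\lesssim be^{-0.3x^2}$. Combining the two bounds with exponents $0.1$ and $1.9$ gives

$$f(x)^2\lesssim b^2e^{-1/(160h^2)}e^{-0.57x^2}.$$

Finally, $\Pi*\phi(x)\ge\phi(x-b)/2\gtrsim e^{-0.55x^2}$, and $d_H^2\le\int f^2/(\Pi*\phi)$. □

Lemma 4 supplies the term $1+\sqrt{p/n}$. If $p<100n$, it also covers $\sqrt\varepsilon\,p/n$. So let $p\ge100n$ and $\varepsilon>0$, and suppose that, for a small absolute constant $c$,

$$0<r:=\frac\Delta p\le c\min\Big(\frac{\varepsilon}{\sqrt{pL}},\frac{\sqrt\varepsilon}n\Big).\tag{14}$$

Put $N=2n$, and let $y\in\{-1,1\}^N$ record the labels. Draw independent vectors $\theta_0\sim N_p(0,I_p/N)$ and $\theta_1\sim N_p(0,rI_p)$. Set $\mu_1=\theta_0+\theta_1$ and $\mu_2=\theta_0-\theta_1$. Then $\Delta_{12}\ge\Delta$ with probability at least $0.99$. We construct two scenarios, denoted by $\pm$, in which $x_0$ has mean $\theta_0\pm\theta_1$.

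*The contamination.* Apply Lemma 5 with $q=\varepsilon/200$ and $b=3\sqrt p\,r$. By (14), $h\lesssim c/\sqrt L$, so $h\le1$. Draw $U_1,\dots,U_N$ independently from $\Pi$, and put

$$v_i=\pm\frac{y_iU_i}{3\sqrt p},\qquad g=v\mp ry.$$

Note that $g_i=0$ when $U_i=b$. By Markov's inequality, with probability at least $0.98$ the vector $g$ has at most $\varepsilon n$ nonzero entries and $\|v\|^2\lesssim Nr^2/\varepsilon$. Outside this event, change nothing. On it, (14) gives, for small $c$,

$$\|g\|\le\frac1{4\sqrt N},\qquad\frac{\|v\|}{\sqrt N}+\|v\|^2\le\frac{0.01}{\sqrt p}.\tag{15}$$

Given $v$, generate the $p$ coordinates independently as follows. In one coordinate, let $(\theta_0,Z)\in\mathbb R\times\mathbb R^N$ be centered normal and independent of $\theta_1$, with

$$\operatorname{Var}\theta_0=\frac1N,\qquad\operatorname{Var}Z=I+\frac{\mathbf 1\mathbf 1^T}N,\qquad\operatorname{Cov}(Z,\theta_0)=\frac{\mathbf 1}N+g.$$

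This is a valid covariance matrix, because

$$\Big(\frac{\mathbf 1}N+g\Big)^T(\operatorname{Var}Z)^{-1}\Big(\frac{\mathbf 1}N+g\Big)\le\Big(\frac1{\sqrt{2N}}+\|g\|\Big)^2\le\frac1N.$$

The observed values in this coordinate are $Z+\theta_1y$.

For the indices with $g_i=0$, the variables $Z_i-\theta_0$ are independent standard normal variables, independent of $(\theta_0,\theta_1)$. Those observations are therefore genuine. Complete them to a genuine sample by independent draws at the other indices. For each value of the means, this exhibits the observed sample as a contamination of type (C-ii).

*Indistinguishability.* Let $X$ be the $N\times p$ matrix of observations. Whatever the value of $v$, its columns are independent $N(0,\Omega)$ vectors, where

$$\Omega=I+\mathbf 1\mathbf 1^T/N+ryy^T.$$

On the event above, a coordinate of $x_0$ has covariance $\mathbf 1/N+v$ with the corresponding column of $X$. Since $\Omega^{-1}\mathbf 1=\mathbf 1/2$, we obtain

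$$x_0\mid X,v\sim N_p\big(X^T\Omega^{-1}(\mathbf 1/N+v),\ \varsigma_v^2I_p\big),\qquad\varsigma_v^2=\varsigma^2-\frac{\mathbf 1^Tv}N-v^T\Omega^{-1}v,$$

where $\varsigma^2=1+r+1/(2N)$. By (15) and Pinsker's inequality, replacing $\varsigma_v$ by $\varsigma$ changes this law by at most $0.01$ in total variation.

Each scenario is thus within $0.03$ of an idealized one, in which $v$ is unrestricted and independent of $X$, and $x_0$ has the displayed conditional mean and covariance $\varsigma^2I_p$.

The matrix $\Omega^{-1/2}X$ has independent standard normal entries, and $\Omega\succeq I$. So $\|X^T\Omega^{-1}\|\le3\sqrt p$ with probability at least $0.99$. For such $X$, the idealized $x_0$ can be simulated from $v+\zeta/(3\sqrt p)$, where $\zeta\sim N_N(0,I_N)$. To do so, add $\mathbf 1/N$, multiply by $X^T\Omega^{-1}$, and add independent normal noise with covariance

$$\varsigma^2I_p-X^T\Omega^{-2}X/(9p)\succeq0.$$

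Up to known signs and scale, the entries of $v+\zeta/(3\sqrt p)$ are independent with law $\Pi*\phi$ in one scenario and $\Pi^-*\phi$ in the other. By Lemma 5 and $b\le\varepsilon$, the squared Hellinger distance between these product laws is

$$\lesssim n\varepsilon^2e^{-c_3/h^2}\le e^{L-c_3/h^2}.$$

Since $h\lesssim c/\sqrt L$ and $L\ge1$, this distance is at most $10^{-4}$ for small $c$.

The two original scenarios are therefore within $0.08$ in total variation. After discarding the event $\Delta_{12}<\Delta$, the two average misclassification rates still have sum at least $0.9$. Hence no classifier meets the level $\alpha\le1/4$ under (14). □

## References

Acharya, J., Jain, A., Kamath, G., Suresh, A. T., Zhang, H. (2022). Robust estimation for random graphs. *Proceedings of the 35th Conference on Learning Theory*.

Aoshima, M., Yata, K. (2014). A distance-based, misclassification rate adjusted classifier for multiclass, high-dimensional data. *Annals of the Institute of Statistical Mathematics*, *66*, 983–1010.

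Bandeira, A. S., van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability*, *44*, 2479–2506.

Blanc, G., Lange, J., Malik, A., Tan, L.-Y. (2022). On the power of adaptivity in statistical adversaries. *Proceedings of the 35th Conference on Learning Theory*.

Blanc, G., Valiant, G. (2024). Adaptive and oblivious statistical adversaries are equivalent. arXiv:2410.13548.

Cai, T. T., Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Annals of Statistics*, *38*, 100–145.

Canonne, C., Hopkins, S. B., Li, J., Liu, A., Narayanan, S. (2023). The full landscape of robust mean testing: Sharp separations between oblivious and adaptive contamination. arXiv:2307.10273.

Chan, Y.-B., Hall, P. (2009a). Scale adjustments for classifiers in high-dimensional, low sample size settings. *Biometrika*, *96*, 469–478.

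Chan, Y.-B., Hall, P. (2009b). Robust nearest-neighbor methods for classifying high-dimensional data. *Annals of Statistics*, *37*, 3186–3203.

Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A., Stewart, A. (2019). Robust estimators in high-dimensions without the computational intractability. *SIAM Journal on Computing*, *48*, 742–864.

Hall, P., Marron, J. S., Neeman, A. (2005). Geometric representation of high dimension, low sample size data. *Journal of the Royal Statistical Society, Series B*, *67*, 427–444.

Hall, P., Pham, T. (2010). Optimal properties of centroid-based classifiers for very high-dimensional data. *Annals of Statistics*, *38*, 1071–1093.

Hall, P., Titterington, D. M., Xue, J.-H. (2009). Median-based classifiers for high-dimensional data. *Journal of the American Statistical Association*, *104*, 1597–1608.

Kotekal, S., Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

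Le, C. M., Levina, E., Vershynin, R. (2017). Concentration and regularization of random graphs. *Random Structures & Algorithms*, *51*, 538–561.

Ledoux, M., Talagrand, M. (1991). *Probability in Banach spaces*. Berlin: Springer.

Lugosi, G., Mendelson, S. (2021). Robust multivariate mean estimation: The optimality of trimmed mean. *Annals of Statistics*, *49*, 393–410.

Minsker, S., Ndaoud, M., Shen, Y. (2021). Minimax supervised clustering in the anisotropic Gaussian mixture model: A new take on robust interpolation. arXiv:2111.07041.

Nakayama, Y. (2026). Outliers and the hard-margin linear SVM in high-dimension, low-sample-size settings. arXiv:2611.13869.

Narayanan, S. (2022). Private high-dimensional hypothesis testing. *Proceedings of the 35th Conference on Learning Theory*.

Pisier, G. (2012). Grothendieck's theorem, past and present. *Bulletin of the American Mathematical Society*, *49*, 237–323.

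Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, *81*, 73–205.

Vershynin, R. (2018). *High-dimensional probability*. Cambridge: Cambridge University Press.

Yata, K., Aoshima, M. (2010). Effective PCA for high-dimension, low-sample-size data with singular value decomposition of cross data matrix. *Journal of Multivariate Analysis*, *101*, 2060–2077.
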